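# Matchings and Parallel Minimax Search for the Maximum of a Unimodal Function on a Processor Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic search for the maximizer of a real-valued unimodal function by $p$ processors that form a graph $G$. Values computed in the current round can be combined only among pairwise adjacent processors, and they become public one round later. Any prescribed finite number of control bits can be exchanged without delay. Let $\nu$ be the size of a maximum matching of $G$. If $p\ge 2\nu+2$, the minimax factor by which $n$ rounds reduce the interval of uncertainty is exactly $a_n$, where $a_0=1$, $a_1=\nu+1$ and $a_n=(\nu+1)a_{n-1}+(p-\nu)a_{n-2}$. If $p=2\nu$, it is $(\nu+1)^n$. If $p=2\nu+1$, the optimal rate per round lies between $\nu+1$ and $\nu+2$ and is NP-hard to compute. If $b$ values per round may be broadcast without delay, the rate is $\Theta(\min\{p,\,2^b\nu+\sqrt{2^bp}\})$ on every network. These rates also govern search on an unbounded interval. Finally, for every fixed schedule of experiments, we find the exact minimax value of search by laboratories with unknown increasing measurement scales.

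**Keywords:** Unimodal Function, Minimax Search, Parallel Algorithm, Communication Network, Maximum Matching, Adversary, Unbounded Search, Speed-up

## 1. Introduction and Problem Statement

When one trial of a design takes weeks, trials are run side by side on several machines or in several laboratories. The benefit depends on which results can be compared, and when. A specimen may have to be shipped before it can be placed next to another one. Numerical results may be in transit while the next computation is running. Two instruments may have no common scale. In all these situations a short verdict, such as "my second trial was better than my first", is easy to circulate. We ask how much of the benefit of parallel search survives.

Kiefer [2] proved that Fibonacci search is minimax for one processor. Avriel and Wilde [3] and Karp and Miranker [4] solved the problem with $p$ evaluations per round when every value is public at once. If evaluation points may be arbitrarily close, the optimal reduction factors $\ell_n$ for $n$ rounds are

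$$\ell_n=(r+1)^n\ \ (p=2r);\qquad \ell_0=1,\ \ \ell_1=r,\ \ \ell_n=r(\ell_{n-1}+\ell_{n-2})\ \ (p=2r-1).\tag{1.1}$$

Beamer and Wilde treated blocks of varying size [5], and single experiments whose results are hidden from everybody for one or two periods [6]. Block search with an unspecified number of rounds is studied in [7]. A speed-up of order $\log(p+1)$ for weakly convex functions of one variable is shown to be optimal in [8]. In all of these works one observer receives all the values.

Verkhovsky [1] studies parallel search on an unbounded interval. He proposes a network for it, consisting of a bus and memory units shared by adjacent processors, and estimates the speed-up. This raises the question of the best possible speed-up on a given network. The closest earlier result of this kind known to us is Snir's [9], which shows that restrictions on memory access limit the parallel search of a sorted table.

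**Definition 1.1.** A function $f:(0,L)\to\mathbb R$ is *unimodal* with *maximizer* $s\in(0,L)$ if it strictly increases on $(0,s]$ and strictly decreases on $[s,L)$. Continuity is not assumed. An evaluation of $f$ is a *probe*.

**Definition 1.2.** A *network* is a simple graph $G$ on $p$ processors. A *site* is a nonempty set of pairwise adjacent processors. A site knows all public data and the probes of its members. A round has two steps.

1) *Probing.* For each processor a site chooses a point, as an arbitrary function of what that site knows. These choices are simultaneous. The probes of the preceding round then become public, and the processors evaluate $f$. The new probes are called *fresh*.

2) *Exchange.* Sites make public announcements one after another. An announcement is either a bit, which is an arbitrary function of what the site knows, or a *broadcast* of one fresh probe. At most $b$ broadcasts are allowed per round. The number of bits in each round has a bound that is fixed in advance but may be arbitrarily large.

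Algorithms are deterministic. The public data determine which site acts and what kind of action it takes. They also determine the answer, which must be an open interval of length at most 1 containing $s$.

**Remark 1.1.** Values are exact real numbers, so they cannot be encoded in the control bits. Our impossibility results allow arbitrary computation at the sites. Our algorithms only compare two values at a time.

**Definition 1.3.** $L_n(G,b)$ is the supremum of the lengths $L$ for which some $n$-round algorithm succeeds on every unimodal function. Restarting an algorithm shows that $L_{m+n}\ge L_mL_n$. Hence the *rate*

$$\lambda(G,b)=\lim_{n\to\infty}L_n(G,b)^{1/n}$$

exists, and $L_n\le\lambda^n$. We omit $b$ when $b=0$.

Throughout, $\nu$ is the size of a maximum matching of $G$, $q=p-2\nu$ is the number of unmatched processors, and $B=2^b$. Put

$$a_0=1,\qquad a_1=\nu+1,\qquad a_n=(\nu+1)a_{n-1}+(p-\nu)a_{n-2}.\tag{1.2}$$

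**Theorem 1.1.** Let $b=0$.

1) If $q\ge2$, or if $q=1$ and $G$ has a Hamiltonian path, then $L_n(G)=a_n$ for all $n$.

2) If $q=0$, then $L_n(G)=(\nu+1)^n$ for all $n$.

3) If $q=1$, then $\nu+1\le\lambda(G)<\nu+2$. For every fixed $\gamma>0$ it is NP-hard to approximate $\lambda(G)$ on these networks with additive error $p^{-\gamma}$.

**Theorem 1.2.** Let $R$ be the larger root of $(x-1)(x-B\nu)=Bp$. For every $G$ and $b$,

$$\min\{\lfloor p/2\rfloor+1,\ \max(B,\,R-B-1)\}\le\lambda(G,b)\le\min\{\lceil p/2\rceil+1,\ R\}.\tag{1.3}$$

The two bounds differ by a factor of at most 3. In particular, $\lambda(G,b)=\Theta(\min\{p,\,B\nu+\sqrt{Bp}\})$ with absolute constants.

The third result concerns *uncalibrated laboratories*. Laboratory $j\in\{1,\dots,m\}$ makes a prescribed number $p_{jt}\ge0$ of probes in round $t\in\{1,\dots,n\}$. At a point $x$ it reports $\psi_j(f(x))$, where $\psi_j$ is an unknown strictly increasing function. All reports are public at once.

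**Theorem 1.3.** Put $A_{n+1}=1$ and $C_{j,n+1}=0$, and for $t=n,\dots,1$ let

$$A_t=A_{t+1}+\sum_{j=1}^m\Big(\Big\lfloor\frac{p_{jt}}2\Big\rfloor A_{t+1}+\Big\lceil\frac{p_{jt}}2\Big\rceil C_{j,t+1}\Big),\qquad C_{jt}=\begin{cases}A_{t+1},&p_{jt}\text{ odd},\\ C_{j,t+1},&p_{jt}\text{ even}.\end{cases}\tag{1.4}$$

The supremum of the lengths on which a deterministic algorithm can always confine $s$ to a unit interval is $A_1$.

Complete graphs in Theorem 1.1 give (1.1), and one laboratory in Theorem 1.3 gives variable block search [5]. Without edges or broadcasts the rate is $(1+\sqrt{1+4p})/2$, which extends the golden ratio to $p$ processors.

**Table 1.1. Minimax lengths for $p=12$ and $b=0$.**

| Network | $\nu$ | $L_1,L_2,L_3,L_4$ | $\lambda$ |
|---|---|---|---|
| No edges | 0 | 1, 13, 25, 181 | 4 |
| Star | 1 | 2, 15, 52, 269 | $1+\sqrt{12}$ |
| Four disjoint triangles | 4 | 5, 33, 205, 1289 | $(5+\sqrt{57})/2$ |
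| Five disjoint edges, two isolated vertices | 5 | 6, 43, 300, 2101 | 7 |
| Path or complete graph | 6 | 7, 49, 343, 2401 | 7 |

## 2. Comparison of Probes: Basic Properties

**Proposition 2.1.** Let $x<y$. If $f(x)\le f(y)$, then $s>x$. If $f(x)\ge f(y)$, then $s<y$.

This is immediate from Definition 1.1. Consequently, a best one among several distinct probes can be found by comparing consecutive probes, and $s$ lies between its neighbors. An end of the current interval replaces a missing neighbor.

**Definition 2.1.** A *test* at $x$ is a comparison of probes at $x$ and $x+\varepsilon$.

**Remark 2.1.** A test shows that $s>x$ or that $s<x+\varepsilon$. We treat the second outcome as $s<x$. The right end of the current interval is then wrong by at most $\varepsilon$, and this error does not accumulate. It does not affect the supremum in Definition 1.3.

**Proposition 2.2.** $L_n(G,b)\ge M^n$, where $M=\min\{\lfloor p/2\rfloor+1,\ B(\nu+1)\}$.

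*Proof.* Divide the interval into $M$ equal parts, and assign a separate pair of processors to a test at each division point. Use an edge of the matching at every $B$-th point. This requires at most $\nu$ edges. Their tests confine $s$ to at most $B$ consecutive parts. Each of the other tests can be completed with one broadcast, so bisection selects a single part with at most $b$ broadcasts. ∎

## 3. Search on a Network as a Two-Player Game

### 3.1. Rules of the Game

**Definition 3.1.** Let $J$ be an open interval. A *list* consists of the probes already lying in $J$ (*old entries*) and one point of the closure of $J$ for each processor (*new entries*). The entries are ordered from left to right, with ties in any order.

Declaring some entries to be *cuts* divides $J$ into open *cells*, possibly empty. The entries of a cell are those standing between its cuts in the list. A cell is *admissible* if it has at most one entry, or if its entries are all new and belong to pairwise non-adjacent processors.

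Fix $\delta>0$. A designer and an adversary start with $J=(0,L)$ and play each round as follows.

1) The designer presents a list. The adversary chooses cuts and an admissible cell longer than $2\delta$. The new $J$ is this cell with $\delta$ removed at each end. It contains at most as many probes as the cell has entries.

2) At most $b$ times, the designer names a probe $z\in J$, and the adversary replaces $J$ by a component of $J\setminus\{z\}$.

### 3.2. Reduction of Algorithms to the Game

**Proposition 3.1.** Against any strategy of the adversary, every correct algorithm can be made to play the designer's part so that its answer is at least as long as the final $J$.

Restricting an infinite pool of possible values is an idea from the Ramsey-type arguments of Yao [10] and Snir [9]. Here the pigeonhole principle suffices.

*Proof.* We construct $f$ gradually. We maintain an infinite set $Y$ of positive integers and the following conditions.

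(a) The function $f$ is fixed outside $J$. It strictly increases to the left of $J$ and strictly decreases to the right of $J$.

(b) Either the probes in $J$ are fresh, belong to pairwise non-adjacent processors and have *undecided* values, or $J$ contains exactly one probe, whose value is fixed and exceeds all values outside $J$.

(c) All fixed values are less than $\min Y$. Every assignment of elements of $Y$ to the undecided points produces the same public data.

By (b), a site knows at most one undecided value.

*Shrinking.* We can replace $J$ by any nonempty open subinterval $J'$. Give the undecided points outside $J'$ the smallest elements of $Y$, increasing toward $J'$ on each side, and delete these elements from $Y$. Extend $f$ strictly monotonically over the two parts of $J\setminus J'$, staying below the new $\min Y$. If a probe with a fixed value remains in $J'$, stay below that value too. If it leaves, let the extension pass through it. Conditions (a)–(c) are preserved.

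*Bits.* An announced bit depends on at most one undecided value. Replace $Y$ by an infinite subset on which the bit is constant.

*Broadcasts.* Values outside $J$ are already fixed. Before a probe $z\in J$ is broadcast, shrink $J$ to the component chosen by the adversary.

*Probing.* The next point of each processor depends on at most one undecided value and lies in a bounded interval. Pass to an infinite subset of $Y$ on which each of these $p$ points stays at distance less than $\delta$ from a fixed nominal point. Use the nominal points as new entries, moving those outside $J$ to the nearer end of $J$. Shrink $J$ as the adversary directs.

If an old probe remains in $J$, it is the only entry of the chosen cell. If its value is undecided, fix it at $\min Y$ and delete that element from $Y$. All old values are now fixed and can be published, and the true new points are determined. A true point in the new $J$ has its nominal point in the chosen cell, so it corresponds to an entry of that cell. Leave the values at these points undecided. Admissibility gives (b), and no public data yet depend on these values.

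At the end, let $s$ be any unprobed point of $J$. Shrink $J$ to a neighborhood of $s$ without probes, put $f(s)=\min Y$, and complete $f$ monotonically. The result is unimodal with maximizer $s$, and by (c) the answer does not depend on the choice of $s$. The answer therefore contains all but finitely many points of $J$. ∎

**Proposition 3.2.** Suppose that the positions of an $n$-round game have weights that are at least 1, are nondecreasing in the number of probes in $J$, and do not increase between moves. Weigh a cell by its number of entries. Suppose that at each move the adversary can divide $J$ into admissible cells, or into the two components of rule 2, with total weight at most the current weight. Then $L_n(G,b)$ is at most the initial weight $W$.

*Proof.* The adversary selects a part with the largest ratio of length to weight. This ratio does not decrease, except that trimming lowers it by at most $2\delta$ per round. For small $\delta$ all selected cells are longer than $2\delta$, and the final $J$ has length at least $L/W-2n\delta$. Apply Proposition 3.1 and let $\delta\to0$. ∎

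## 4. Upper Bound on the Length of the Interval

**Proposition 4.1.** Let $u_0=1$, $v_0=0$ and

$$u_n=B\nu\,u_{n-1}+p\,v_{n-1},\qquad v_n=B\,u_{n-1}+v_{n-1}.\tag{4.1}$$

Then $L_n(G,b)\le u_n+v_n$. In particular, $\lambda(G,b)\le R$ and $L_n(G)\le a_n$.

*Proof.* Consider a position with $k$ probes in $J$, $i$ broadcasts left in the current round and $n$ further rounds. Give it the weight

$$2^iu_n+(k+1)v_n.$$

Between rounds we take $i=0$.

Read the list from left to right. Make an entry a cut if it is old, or if its processor is adjacent to the processor of an entry passed since the last cut. All cells are then admissible. The cuts of the second kind, together with their partners, form a matching. Hence there are at most $\nu+k+1$ cells.

If the cells have $k_0,k_1,\dots$ entries, then $\sum_j(k_j+1)=k+p+1$. With $n$ rounds remaining before this move, their total weight is at most

$$(\nu+k+1)Bu_{n-1}+(k+p+1)v_{n-1}=u_n+(k+1)v_n,$$

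which is the current weight.

A broadcast divides $k$ probes into groups of sizes $k'$ and $k''$ with $(k'+1)+(k''+1)\le k+1$, and it halves $2^i$. So the total weight does not increase here either, and Proposition 3.2 applies.

The characteristic equation of (4.1) is $(x-1)(x-B\nu)=Bp$, and $R$ is its root of largest modulus. For $B=1$ the sequence $u_n+v_n$ satisfies (1.2). ∎

## 5. Optimal Search with at Least Two Unmatched Processors

In this section and the next, $b=0$.

**Definition 5.1.** A *state* is an open interval known to contain $s$, together with some *kept* probes inside it. Fix $0<\varepsilon<1$. A state is *$n$-winning* if $n$ more rounds confine $s$ to an interval of length at most $1+p\varepsilon$.

Translations and reflections preserve winning states. In our algorithms the positions of all probes are determined by the public bits. The values of kept probes are public by the next exchange, so any processor can compare its fresh value with them. Put

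$$\alpha_0=1,\quad\beta_0=\varepsilon,\quad\alpha_n=(\nu+1)\alpha_{n-1}+(p-\nu)\beta_{n-1},\quad\beta_n=\alpha_{n-1}.\tag{5.1}$$

Then $\alpha_n\ge a_n$.

**Proposition 5.1.** Let $q\ge2$. For all $n\ge0$ and $0\le k\le q$ there is an $n$-winning state $S_n(k)$ of length $\alpha_n+k\beta_n$ with $k$ kept probes. If $k=1$, the probe is at distance $\beta_n$ from one end. If $k\ge2$, one probe is at distance $\beta_n$ from the left end and another is at distance $\beta_n$ from the right end.

*Proof.* The case $n=0$ is clear. For $n\ge1$ write $\alpha=\alpha_{n-1}$, $\beta=\beta_{n-1}$ and $g=\nu+k$.

Start with the vector $(k_0,\dots,k_g)=(1,2,\dots,2,1)$, or with $(0)$ if $g=0$. Add a total of $q-k$ to it as follows:

- if $k\ge2$, add $q-k$ to $k_1$;
- if $k=1$, add $q-1$ to $k_g$;
- if $k=0$, add 1 to $k_0$ and $q-1$ to $k_g$.

Since $q\ge2$, every $k_i$ is at most $q$. Moreover, $k_0=1$ if $k\ge1$, and $k_g=1$ if $k\ge2$.

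Lay out copies $Z_0,\dots,Z_g$ of the states $S_{n-1}(k_i)$ from left to right, so that $Z_{i-1}$ and $Z_i$ overlap in an interval $(x_i,y_i)$ of length $\beta$. By induction they can be oriented so that $x_i$ is a kept point of $Z_{i-1}$ and $y_i$ is a kept point of $Z_i$. Their union has length

$$(g+1)\alpha+(2g+q-k)\beta-g\beta=(\nu+k+1)\alpha+(p-\nu)\beta=\alpha_n+k\beta_n.$$

This union is the interval of $S_n(k)$. It carries $g$ pairs $(x_i,y_i)$ and $q-k$ further points.

The kept probes of $S_n(k)$ are one point from each of $k$ different pairs. We include $x_1$ if $k\ge1$, and also $y_g$ if $k\ge2$. These points are at distance $\alpha=\beta_n$ from the respective ends, as required.

In the next round, $k$ unmatched processors complete these $k$ pairs. The $\nu$ edges of the matching probe the other pairs, and the remaining $q-k$ processors probe the further points. Each pair is compared at a site, which announces either $s>x_i$ or $s<y_i$.

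Let pair $i+1$ be the first with an announcement of the second kind, and put $i=g$ if there is none. Then $s\in Z_i$. All kept points of $Z_i$ have been probed, so the new state is $(n-1)$-winning. ∎

The state $S_n(0)$ gives $L_n(G)\ge a_n/(1+p\varepsilon)$. Letting $\varepsilon\to0$ and using Proposition 4.1, we obtain Theorem 1.1 for $q\ge2$.

**Example 5.1.** Two non-adjacent processors search $(0,5)$ in three rounds. The first probes 1 and then 2. The second probes 4 and then 3. Their two verdicts leave $(0,2)$ with the probe 1, or $(1,4)$ with the probes 2 and 3, or $(3,5)$ with the probe 4. Tests at the kept probes then leave length at most $1+\varepsilon$.

## 6. Search with at Most One Unmatched Processor

### 6.1. Even Number of Processors: $q=0$

If $J$ contains at most one probe, the list has $2\nu$ or $2\nu+1$ entries. Cutting at the even-numbered entries gives $\nu+1$ cells with at most one entry each. Proposition 3.2, with weight $(\nu+1)^n$ when $n$ rounds remain, gives $L_n(G)\le(\nu+1)^n$. Proposition 2.2 gives the reverse inequality.

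### 6.2. Odd Number of Processors: $q=1$

Propositions 2.2 and 4.1 give $\nu+1\le\lambda(G)\le R$. Here $R<\nu+2$, because $(x-1)(x-\nu)=p+1$ at $x=\nu+2$.

If $G$ has a Hamiltonian path, the block search of [3,4] can be run on it. With $\alpha=\alpha_{n-1}$ and $\beta=\beta_{n-1}$, divide an interval of length $\alpha_n+\beta_n=(\nu+2)\alpha+(\nu+1)\beta$ according to the diagram

$$[\alpha;\ \beta,\alpha,\beta,\alpha,\dots,\beta,\alpha].$$

As in [1], the semicolon marks the kept probe. Assign the other $p$ division points to the processors in the order of the path. Consecutive probes can be compared, and the two gaps around a best probe have lengths $\alpha$ and $\beta$. By induction this state is $n$-winning.

Removing the first gap gives an $n$-winning state of length $\alpha_n$ without kept probes. Hence $L_n(G)=a_n$. The hardness statement of Theorem 1.1 is proved in Appendix A1.

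**Remark 6.1.** By Sections 6.1 and 6.2, every network with a Hamiltonian path attains the classical values (1.1). In this model the linear arrangement proposed in [1] is therefore as good as a complete network.

## 7. Search with Broadcasts over the Bus

**Proposition 7.1.** If $h\ge2$ is an integer and $Bh(\nu+h)\le p-\nu+1$, then $\lambda(G,b)\ge B(\nu+h)$.

*Proof.* We use states that are $\nu+g$ units long, where $g\in\{2,h\}$, and have $g-1$ kept probes at distinct interior integer points. One initial round creates such a state. We show that each later round divides the unit by $B(\nu+h)$.

Make a test at each of the $\nu+g-1$ interior integer points. At a kept probe this takes one unmatched processor. At the other points it takes an edge of the matching.

Divide every unit into $B$ blocks, each $\nu+h$ new units long. Probe the $B-1$ boundaries between these blocks. In each block also probe the points at distances $1,\dots,h-1$ new units from its left end. The total number of unmatched processors needed is

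$$g-1+(\nu+g)(Bh-1)=Bh(\nu+g)-\nu-1\le q.$$

The tests select one old unit. We bisect its blocks by broadcasting the probe at the middle boundary $z$. In new units, the probes next to $z$ are at $z-\nu-1$ and $z+1$, and their processors compare them with $f(z)$.

If one of these two values is at least $f(z)$, we learn on which side of $z$ the maximizer lies, and we continue. Otherwise $s\in(z-\nu-1,\,z+1)$, which is a state with $g=2$ and kept probe $z$. If this second outcome never occurs, $b$ broadcasts leave one block, which is a state with $g=h$. ∎

*Proof of Theorem 1.2.* The upper bound follows from Proposition 4.1 and from (1.1), since making all values public can only help the algorithm.

Let $h$ be the largest positive integer with $Bh(\nu+h)\le p-\nu+1$, or $h=1$ if there is none. Proposition 2.2 for $h=1$ and Proposition 7.1 for $h\ge2$ give

$$\lambda(G,b)\ge\min\{\lfloor p/2\rfloor+1,\ B(\nu+h)\}.$$

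For $X=B(\nu+h+1)+1$, the choice of $h$ yields

$$(X-1)(X-B\nu)=B\,[\,B(h+1)(\nu+h+1)+\nu+h+1\,]>Bp.$$

Since $X>\max(1,B\nu)$, we have $R<X$, that is, $B(\nu+h)>R-B-1$. Also $B(\nu+h)\ge B$. This proves (1.3). The remaining claims follow from $R=(R-B-1)+B+1\le3\max(B,R-B-1)$ and

$$\max(B\nu,\sqrt{Bp})\le R\le1+B\nu+\sqrt{Bp}.\qquad∎$$

**Remark 7.1.** On a network without edges, a rate of at least $p/2$ requires $2^b\ge(p-2)/4$, and it is attained when $2^b\ge p/2$. So $\log_2p+O(1)$ broadcasts per round are necessary and sufficient for this rate. We do not determine the exact rate for general $b\ge1$.

## 8. Search by Uncalibrated Laboratories

For a set $S$ of laboratories put $W_t(S)=A_t+\sum_{j\in S}C_{jt}$. For a fixed $t\le n$, let $e_j=p_{jt}+1$ if $j\in S$, and $e_j=p_{jt}$ otherwise. Equation (1.4) gives $0\le C_{jt}\le A_t$ and

$$W_t(S)=A_{t+1}+\sum_j\big(\lfloor e_j/2\rfloor A_{t+1}+\lceil e_j/2\rceil C_{j,t+1}\big).\tag{8.1}$$

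**Proposition 8.1.** In the setting of Theorem 1.3, no algorithm succeeds on a length greater than $A_1$.

*Proof.* The adversary keeps an open interval $J$ that contains at most one probe of each laboratory. Whenever he shrinks $J$, he fixes $f$ on the abandoned parts, increasing toward the new $J$ and above all values fixed earlier. All values inside $J$ will be higher still.

This determines the order of each laboratory's values, and that order never changes later. The adversary reports any numbers that are in this order and extend his earlier reports. At the end, every unprobed point of $J$ can be made the maximizer, and suitable functions $\psi_j$ are obtained by interpolation.

Before round $t$, give $J$ the weight $W_t(S)$, where $S$ is the set of laboratories with a probe in $J$. Read the old and new probes in $J$ from left to right, with ties in any order. Cut at a probe if its laboratory has already occurred since the last cut.

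Each cell then has at most one probe of each laboratory. Laboratory $j$ supplies at most $e_j$ probes, of which $c_j\le\lfloor e_j/2\rfloor$ are cuts. The total weight of the cells is therefore at most

$$A_{t+1}+\sum_j\big(c_jA_{t+1}+(e_j-c_j)C_{j,t+1}\big)\le W_t(S),$$

by (8.1) and $C_{j,t+1}\le A_{t+1}$. By always selecting a cell with the largest ratio of length to weight, the adversary ends with $|J|\ge L/A_1$. ∎

An algorithm matching this bound is constructed in Appendix A2.

**Example 8.1.** Suppose that laboratory $j$ makes $p_j$ probes in every round. The rate is the positive root of

$$x^2=\Big(1+\sum_j\lfloor p_j/2\rfloor\Big)x+\sum_{p_j\text{ odd}}\lceil p_j/2\rceil .$$

If $2r$ processors are divided between two laboratories in any proportion, the root is $r+1$. In this case the lack of a common scale costs nothing in rate.

## 9. Unbounded Search and Speed-up of Parallelization

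We return to networks and let $f$ be unimodal on $(0,\infty)$. For an algorithm that is given no bound on $s$, let $c(N)$ be its largest number of rounds over all functions with $s<N$.

**Proposition 9.1.** Fix $G$ and $b$, and let $\lambda=\lambda(G,b)$. Every algorithm has $c(N)\ge\log_\lambda N$, and some algorithm has $c(N)=(1+o(1))\log_\lambda N$. In cases 1) and 2) of Theorem 1.1, some algorithm has $c(N)=\log_\lambda N+O(\log\log N)$.

*Proof.* Given $f$ on $(0,N)$, run the unbounded algorithm on the function equal to $\arctan f(x)$ for $x<N$ and to $-2-x$ for $x\ge N$. This shows that $N\le L_{c(N)}\le\lambda^{c(N)}$.

Conversely, let $i^*$ be the least $i\ge0$ with $f(2^i)\ge f(2^{i+1})$. This inequality also holds for all larger $i$, and $s<2^{i^*+1}\le\max(2,4s)$. One processor finds $i^*$ by doubling and bisection in $O(\log\log N)$ rounds. A bounded search of $(0,2^{i^*+1})$ completes the task. In cases 1) and 2) we have $L_n=\Theta(\lambda^n)$, which gives the sharper estimate. ∎

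Searching for the exponent first is the device of Bentley and Yao [11]; sharper sequential results for unimodal functions are given by Goldstein and Reingold [12]. It removes the factor 2 that appears in the balanced algorithm of [1]. The new part of Proposition 9.1 is the base of the logarithm.

For one processor the rate is $\phi=(1+\sqrt5)/2$. The optimal speed-up as $N\to\infty$ is therefore

$$\log_\phi\lambda(G,b)=\log_\phi\min\{p,\ 2^b\nu+\sqrt{2^bp}\}+O(1),\tag{9.1}$$

with an absolute error term. For $b=0$ and large $p$, a network without edges has asymptotically half the speed-up of a complete network. Edges improve its speed-up by more than a constant only when they contain a matching much larger than $\sqrt p$.

## 10. References

[1] B. S. Verkhovsky, "Parallel Minimax Searching Algorithm for Extremum of Unimodal Unbounded Function," *International Journal of Communications, Network and System Sciences*, Vol. 4, 2011, pp. 549-561.

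[2] J. Kiefer, "Sequential Minimax Search for a Maximum," *Proceedings of the American Mathematical Society*, Vol. 4, 1953, pp. 502-506.

[3] M. Avriel and D. J. Wilde, "Optimal Search for a Maximum with Sequences of Simultaneous Function Evaluations," *Management Science*, Vol. 12, 1966, pp. 722-731.

[4] R. M. Karp and W. L. Miranker, "Parallel Minimax Search for a Maximum," *Journal of Combinatorial Theory*, Vol. 4, 1968, pp. 19-35.

[5] J. H. Beamer and D. J. Wilde, "Minimax Optimization of Unimodal Functions by Variable Block Search," *Management Science*, Vol. 16, 1970, pp. 529-541.

[6] J. H. Beamer and D. J. Wilde, "Time Delay in Minimax Optimization of Unimodal Functions of One Variable," *Management Science*, Vol. 15, 1969, pp. 528-538.

[7] M.-F. Chen and D.-H. Huang, "On the Optimality in General Sense for Odd-Block Search," arXiv:1411.5748.

[8] K. Liu, "Randomized Parallel Complexity of Weakly Convex Optimization," arXiv:2611.07675, 2026.

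[9] M. Snir, "On Parallel Searching," *SIAM Journal on Computing*, Vol. 14, 1985, pp. 688-708.

[10] A. C.-C. Yao, "Should Tables Be Sorted?" *Journal of the ACM*, Vol. 28, 1981, pp. 615-628.

[11] J. L. Bentley and A. C.-C. Yao, "An Almost Optimal Algorithm for Unbounded Searching," *Information Processing Letters*, Vol. 5, 1976, pp. 82-87.

[12] A. S. Goldstein and E. M. Reingold, "A Fibonacci Version of Kraft's Inequality Applied to Discrete Unimodal Search," *SIAM Journal on Computing*, Vol. 22, 1993, pp. 751-777.

[13] M. R. Garey and D. S. Johnson, "Computers and Intractability," Freeman, San Francisco, 1979.

[14] J. Edmonds, "Paths, Trees, and Flowers," *Canadian Journal of Mathematics*, Vol. 17, 1965, pp. 449-467.

## Appendix

### A1. Complexity of the Case $q=1$

**Proposition A.1.** Let $p=2r-1$. Suppose that the least number $\pi$ of vertex-disjoint paths covering the vertices of $G$ is at least 3. Then $\lambda(G)\le r+1-\eta$, where $\eta=\min\{1/4,\ (\pi-2)/(4r+4)\}$.

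*Proof.* Put $x=r+1-\eta$, $w_0=r/x$, $w_1=1$ and $w_2=(r+1)/x$, so that $w_0<w_1<w_2$. We show that a list with $k\le2$ old entries can be divided into admissible cells with $k_j\le2$ entries and $\sum_jw_{k_j}\le xw_k$. Proposition 3.2 with the weights $x^nw_k/w_0$ then gives $L_n(G)\le x^n$.

For $k=0$ or $k=2$, cut at the even-numbered entries. This gives $r=xw_0$ or $r+1=xw_2$ cells with one entry each.

For $k=1$ there are $2r$ entries. Call an index $i$ *bad* if entries $i$ and $i+1$ are new and their processors are not adjacent. Deleting the old entry and breaking the list at the bad indices gives a cover of $G$ by disjoint paths. Hence there are at least $\pi-2$ bad indices.

If some bad index $i$ is odd, cut at $2,4,\dots,i-1$ and at $i+2,i+4,\dots,2r-1$. The total weight is $r-1+w_2\le r+1/7<x$.

Otherwise choose $d\ge(\pi-2)/2$ bad indices that differ pairwise by at least 4. Cutting at all even indices gives total weight $r+w_0$. For each chosen $i$, move the cut from $i$ to $i-1$. Two cells with one entry become a cell without entries and an admissible cell with two. Each move changes the total weight by

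$$w_0+w_2-2=-\frac{1-2\eta}{x}\le-\frac1{2r+2}.$$

The resulting total is at most $r+1-d/(2r+2)\le x$. ∎

*Proof of hardness in Theorem 1.1.* It is NP-complete to decide whether a graph $F$ on $m$ vertices has a Hamiltonian path between two given distinct vertices $y$ and $z$ [13].

Take $K=40+\lceil(20m)^{1/\gamma}\rceil$ copies of $F$. Arrange them in a ring by joining $z$ in each copy to $y$ in the next. If necessary, subdivide one ring edge to make the number $p=2r-1$ of vertices odd. Call the result $G$.

If the required path exists, then $G$ has a Hamiltonian cycle and $q=1$. By Section 6.2,

$$\lambda(G)=R=r+1-\frac1{R+1}>r+1-\frac1r\ge r+1-\frac1{20m}.$$

Suppose that the path does not exist. In any cover of $G$ by disjoint paths, every copy of $F$ contains an end of a path. Otherwise a single path would enter the copy by one ring edge, cover it, and leave by the other. Thus $\pi\ge K/2$. Since $K\ge40$ and $4r+4\le2Km+8$, Proposition A.1 gives $\lambda(G)\le r+1-1/(5m)$.

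The two cases are separated by at least $3/(20m)>2p^{-\gamma}$. Instances with $q\ne1$ can be recognized in polynomial time [14] and rejected at once. So the problem remains NP-hard when restricted to $q=1$. ∎

### A2. Optimal Algorithm for Theorem 1.3

Replace the initial values $C_{j,n+1}=0$ by $\varepsilon\in(0,1)$. This does not decrease $A_1$, preserves (8.1), and gives $0<C_{jt}\le A_t$. A state before round $t$ now keeps one probe of each laboratory in a set $S$. It is *winning* if the remaining rounds confine $s$ to length at most $1+m\varepsilon$.

**Proposition A.2.** Let $S$ be a set of laboratories. One member may be designated *left*, and a different member may be designated *right*. There is a winning state before round $t$ with set $S$ and length $W_t(S)$ in which the probe of each designated laboratory $j$ is at distance $C_{jt}$ from the corresponding end.

*Proof.* We use downward induction on $t$. The case $t=n+1$ is clear. Write $A=A_{t+1}$ and $C_j=C_{j,t+1}$, and take $e_j$ as in Section 8. Assume first that $p_{jt}$ is odd for each designated $j$, so that its $e_j$ is even and positive.

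*Blocks.* Each laboratory with $e_j\ge2$ receives a block of $e_j$ points. The gaps in the block alternate $C_j,A,C_j,\dots$, except that the last gap is always $C_j$. The length of the block is

$$(\lfloor e_j/2\rfloor-1)A+\lceil e_j/2\rceil C_j.$$

Order these laboratories as $j_1,\dots,j_g$, with the left laboratory first and the right laboratory last, if they are designated.

*Junctions.* Take winning states $Z_0,\dots,Z_g$ before round $t+1$. The state $Z_i$ has left laboratory $j_i$ and right laboratory $j_{i+1}$, whenever these exist. One junction also receives all laboratories with $e_j=1$, and no junction has other members. Choose that junction to differ from $Z_0$ if $S$ has a left laboratory, and from $Z_g$ if $S$ has a right one. This is possible because $g$ is at least the number of designated laboratories.

Place $Z_i$ so that it begins at the next-to-last point of block $j_i$ and ends at the second point of block $j_{i+1}$, whenever these blocks exist. Its designated probes then coincide with the last point of the former block and the first point of the latter.

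Outside the blocks, each junction contributes length $A$, and each laboratory with $e_j=1$ contributes $C_j$. By (8.1), the total length is $W_t(S)$.

*Kept probes.* For each $j\in S$, one of its $e_j$ points is the kept probe. All other points are probed in round $t$. For a designated laboratory, keep the outermost point. It lies at distance $A=C_{jt}$ from the end.

*Outcomes.* Find a best probe in each block, using only the reports of that laboratory. Suppose that in some block it is an interior point. The gaps around it are $A$ and $C_j$, which gives a winning state with one probe. The only exception is the next-to-last point of an odd block, where both gaps are $C_j$. There we enlarge the right gap to $A$, which stays within the following junction.

Otherwise every best probe is the first or the last point of its block. Let $j_{i+1}$ be the first block in which it is the first point, and put $i=g$ if there is none. By Proposition 2.1, $s\in Z_i$, and this state is winning.

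*Even $p_{jt}$.* If a designated laboratory has even $p_{jt}$, carry out the same construction with $e_j+1$ points in its block. This increases the total length by $A$. Then delete the piece of length $A$ beyond the outermost point of that block.

That point becomes an end of the interval. It is not probed and is counted as worse than the other points of the block. This is legitimate because $s$ is known to lie on its inner side. The junction that was cut is then never an outcome. Keep the next point of the block, which is at distance $C_j=C_{jt}$ from the new end. ∎

Taking $t=1$ and $S=\varnothing$ and rescaling gives an algorithm for length at least $A_1/(1+m\varepsilon)$. Letting $\varepsilon\to0$ and using Proposition 8.1 proves Theorem 1.3. ∎
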